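\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\DeclareMathOperator{\e}{\mathrm{e}}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf
A Critical Period for the Linear Stability Criterion\\ of the Impulsive Goodwin's Oscillator of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Impulsive Goodwin's Oscillator (IGO) is a chain of stable first-order blocks under negative feedback with amplitude and frequency pulse modulation. For three blocks, Proskurnikov and Medvedev proposed to test local stability of its 1-cycle by one inequality that is linear in the modulation slopes. That test is not valid for all periods, and a later third-order criterion uses three inequalities. This paper determines exactly when the single inequality suffices, for chains of any length and with arbitrary positive decay rates. It is necessary and sufficient for all slopes of the negative-feedback signs if and only if the period is at least a critical value. This value is the largest zero of an explicit function of the plant and is less than the plant's mean residence time. For three blocks and any period, the minimum of the spectral radius over both slopes is also found. It is attained by pure amplitude modulation at a double multiplier, which proves a conjecture of Medvedev, Proskurnikov, and Zhusubaliyev.
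\end{abstract}

\section{INTRODUCTION}

In many control problems, the desired mode of operation is an oscillation. Repeated drug dosing is a familiar instance: the concentration rises and falls after each dose, and the regimen is corrected by changing the size of the doses and the time between them.

The Impulsive Goodwin's Oscillator (IGO) describes both corrections. It was introduced as a model of pulsatile hormone regulation~\cite{CMS09} and exhibits cycles of high multiplicity as well as chaos~\cite{ZCM12}. Its simplest periodic solution, the 1-cycle, has one impulse per period and exists for a continuous part of any order~\cite{PRM24}. The feedback can be designed to produce a 1-cycle with a given period and dose~\cite{MPZ23}, or with a given output corridor~\cite{MPZ24}. Such a design is useful only if the cycle is stable.

For the third-order IGO, Proskurnikov and Medvedev~\cite{PM24} stated that local stability is equivalent to one inequality, linear in the slopes of the modulation functions. They also stated a lower bound on the spectral radius of the Jacobian. The equivalence does not hold for all periods, as an example below shows. In a later paper, Medvedev, Proskurnikov, and Zhusubaliyev~\cite{MPZ25} give a third-order criterion in which the linear inequality is accompanied by two more conditions. They study the convergence rate numerically and conjecture that, under pure amplitude modulation, the spectral radius is smallest where two real multipliers merge. The first-order IGO is treated in~\cite{MP26}.

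The present paper finds the exact range of validity of the linear criterion for a chain of \emph{any order}, with repeated decay rates allowed. The criterion is valid for all slopes of the negative-feedback signs if and only if the period is not less than a critical value $T_\Phi$, which depends only on the plant. For the third-order IGO and any period, the spectral radius is then minimized over both slopes jointly. This proves the conjecture of~\cite{MPZ25} and replaces the lower bound of~\cite{PM24} with the best possible one. All stability results in the paper are local.

Section~\ref{sec.igo} describes the model. Section~\ref{sec.stab} reviews the available criteria and formulates the results, and Section~\ref{sec.ex} applies them to a dosing model. The proofs are collected in the Appendix.

\section{IMPULSIVE GOODWIN'S OSCILLATOR}\label{sec.igo}

The continuous part is a linear system of order $m\ge1$,
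\begin{equation}\label{eq.plant}
\dot x=Ax,\quad y=Cx,\quad
A=\left[\begin{smallmatrix}-a_1&&&\\ g_1&-a_2&&\\ &\ddots&\ddots&\\ &&g_{m-1}&-a_m\end{smallmatrix}\right],
\end{equation}
with $C=[0,\dots,0,1]$. The constants $a_i,g_i$ are positive, and the $a_i$ need not be distinct or ordered. Let $B=[1,0,\dots,0]^\top$. The impulse response $h(t)=C\e^{At}B$ is positive for $t>0$. The \emph{mean residence time} of the plant is
\[
\bar T\triangleq a_1^{-1}+\dots+a_m^{-1}.
\]
Inequalities for vectors and matrices are entrywise.

\subsection*{Impulsive feedback}

The loop is closed by the jumps
\begin{equation}\label{eq.fb}
\begin{aligned}
x(t_n^+)&=x(t_n^-)+F(y(t_n^-))B,\\
t_{n+1}&=t_n+\Phi(y(t_n^-)).
\end{aligned}
\end{equation}
The amplitude modulation function $F$ is non-increasing and the frequency modulation function $\Phi$ is non-decreasing. Both are continuous and lie between positive constants. System \eqref{eq.plant}, \eqref{eq.fb} is the IGO of order $m$.

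\subsection*{The return map and 1-cycles}

The vectors $X_n=x(t_n^-)$ satisfy $X_{n+1}=Q(X_n)$, where
\[
Q(x)=\e^{A\Phi(Cx)}\big(x+F(Cx)B\big).
\]
A 1-cycle corresponds to a fixed point $X=Q(X)$. With $y_0=CX$, its period is $T=\Phi(y_0)$ and its impulse weight is $\lambda=F(y_0)$. These two numbers determine $X$~\cite{MPZ23}:
\[
X=\lambda(I-E)^{-1}EB,\qquad E\triangleq\e^{AT}.
\]
Thus, prescribing $T,\lambda>0$ fixes the values of $F$ and $\Phi$ at $y_0$. Both functions are assumed to be $C^1$ near $y_0$, and the slopes
\[
\xi\triangleq F'(y_0)\le0,\qquad \eta\triangleq\Phi'(y_0)\ge0
\]
remain at the designer's disposal. Pairs $(\xi,\eta)$ with these signs are called \emph{admissible}.

\section{STABILITY OF 1-CYCLE}\label{sec.stab}

Stability of the 1-cycle is understood as local exponential stability of $X$; see~\cite{CMS09,PRM24} for its relation to orbital stability. It is equivalent to Schur stability of the Jacobian
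\begin{equation}\label{eq.jac}
Q'(X)=E+(\xi J+\eta D)C,\quad J=EB,\quad D=AX,
\end{equation}
whose eigenvalues are termed multipliers. The linear inequality of~\cite{PM24} reads
\begin{equation}\label{eq.lin}
C(I+E)^{-1}(\xi J+\eta D)>-1.
\end{equation}
It is always necessary for stability (see the Appendix).

\subsection*{Limitations of the available criteria}

Theorem~1 in~\cite{PM24} states, for $m=3$ and $a_1<a_2<a_3$, that \eqref{eq.lin} is also sufficient. It further states that some multiplier lies in $[\e^{-a_3T},\e^{-a_1T}]$, so that the spectral radius is at least $\e^{-a_3T}$.

Consider, however, $T=1$, $a_i=i\ln2$, and $\xi=0$. Then $-C(zI-E)^{-1}D$ is a positive multiple of
\[
\frac1{z-1/2}-\frac{4/3}{z-1/4}+\frac{3/7}{z-1/8}.
\]
In particular, $CD<0$. With $k=-\eta\,CD$, the characteristic polynomial $\chi$ of $Q'(X)$ is given by
\[
64\chi(z)=(2z-1)(4z-1)(8z-1)+k(64z^2+92z+1).
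\]
Since $64\chi(-1)=-135-27k<0$, inequality \eqref{eq.lin} holds for every $\eta\ge0$. Yet $k=1$ gives
\[
\chi(z)=z\left(z^2+\tfrac18z+\tfrac{53}{32}\right),
\]
which has two roots outside the unit disk and no positive root. The discrepancy comes from the sign of the $(3,1)$ entry of $S^{-1}$ in the proof of~\cite[Lemma~1]{PM24}.

The criterion in~\cite[Theorem~2]{MPZ25} covers all periods for $m=3$. When $c=\det Q'(X)\ne0$, it requires \eqref{eq.lin} together with
\[
c>-1,\qquad c\,\chi(c)/\det(cI-E)>0.
\]
The last condition is nonlinear in $\eta$ and specific to cubic polynomials. The question remains for which plants and periods \eqref{eq.lin} alone is enough.

\subsection*{Main result: the range of the linear criterion}

\begin{definition}
For a given plant and given $T,\lambda$, criterion \eqref{eq.lin} is \emph{exact} on a set of admissible pairs if, for every pair in the set, $Q'(X)$ is Schur stable precisely when \eqref{eq.lin} holds.
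\end{definition}

The \emph{ray} of a nonzero pair $(\xi,\eta)$ is the set $\{(k\xi,k\eta):k>0\}$. Introduce two functions of the period,
\begin{equation}\label{eq.delta}
\begin{aligned}
\Delta_F(T)&\triangleq C(I+E)^{-2}EB,\\
\Delta_\Phi(T)&\triangleq-CA(I-E)^{-1}(I+E)^{-2}EB.
\end{aligned}
\end{equation}
Both are positive for large $T$ (Lemma~\ref{lem.cont}). Let $T_F$ and $T_\Phi$ be their largest positive zeros, set to $0$ if there are none.

\begin{theorem}\label{thm.main}
Let $m\ge1$ and $a_i,g_i,T,\lambda>0$. The following statements are equivalent:
\begin{enumerate}
\item criterion \eqref{eq.lin} is exact on the set of all admissible pairs;
\item $T\ge T_\Phi$;
\item $(I+E)^{-2}D\le0$.
\end{enumerate}
If they hold, then, for any admissible pair, every multiplier with $|z|\ge1$ is real and negative.

If $T_F\le T<T_\Phi$, then \eqref{eq.lin} is exact on the ray of a nonzero admissible pair if and only if
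\begin{equation}\label{eq.cone}
C(I+E)^{-2}(\xi J+\eta D)\le0.
\end{equation}
This holds on the ray $\eta=0$ and fails on the ray $\xi=0$. If $T<T_F$, then \eqref{eq.lin} is not exact on the ray $\eta=0$.
\end{theorem}

For $m=1$, one has $T_F=T_\Phi=0$. In all other cases, the critical period is positive and has a simple upper bound.

\begin{proposition}\label{prop.bound}
If $m\ge2$, then $0\le T_F<T_\Phi<\bar T$. For chains with equal rates $a_i$, $T_\Phi/\bar T\to1$ as $m\to\infty$.
\end{proposition}

\subsection*{The fastest convergence in the third-order IGO}

Let $m=3$, and let $p_1\ge p_2\ge p_3$ be the numbers $\e^{-a_iT}$. Denote
\[
P(z)=\prod_{i=1}^3(z-p_i),\qquad b=p_1p_2p_3\frac{CE^{-1}B}{h(T)}>0,
\]
and let $\rho_*$ be a point at which the maximum
\begin{equation}\label{eq.max}
\alpha_*\triangleq\max_{z\in[p_2,p_1]}\frac{-P(z)}{h(T)\,z(z+b)}
\end{equation}
is attained.

\begin{theorem}\label{thm.rate}
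Let $m=3$ and $T>0$. For every admissible pair, the spectral radius of the Jacobian satisfies
\[
\rho(Q'(X))\ge\rho_*\ge\sqrt{p_1p_2}.
\]
The equality $\rho(Q'(X))=\rho_*$ holds if and only if $\xi=-\alpha_*$ and $\eta=0$. In this case, $\rho_*$ is a multiple eigenvalue of $Q'(X)$.
\end{theorem}

\subsection*{Discussion}

First, the linear criterion can be used without further checks whenever the dosing interval is at least the mean residence time. By Proposition~\ref{prop.bound}, no smaller multiple of $\bar T$ serves for all orders. For shorter periods, statement~3) decides the matter without computing $T_\Phi$.

Second, for $T\ge T_\Phi$, a multiplier can reach the unit circle only at $-1$. Fold and Neimark--Sacker bifurcations of the 1-cycle are thus excluded, however long the chain and however steep the modulation functions. For $m=3$, the two extra conditions of~\cite{MPZ25} are redundant exactly in this range.

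Third, in the third-order IGO, frequency modulation cannot improve on the local convergence rate of the best amplitude modulator. The case $\eta=0$ of Theorem~\ref{thm.rate} is the conjecture in~\cite[Section~IV-D]{MPZ25}, where the problem with two slopes is examined numerically.

Finally, local stability of the 1-cycle does not rule out other attractors; see the simulations in~\cite{MPZ25a}.

\section{NUMERICAL EXAMPLE}\label{sec.ex}

The atracurium model used in~\cite{PM24,MPZ25} has the rates $a_1=0.0374$, $a_2=4a_1$, $a_3=10a_1$. Each function in \eqref{eq.delta} is a positive multiple of
\[
2\varphi(a_1T)-3\varphi(4a_1T)+\varphi(10a_1T),
\]
where $\varphi$ is given by \eqref{eq.phi} below, with $(\alpha,\beta)=(1,0)$ for $\Delta_F$ and $(0,1)$ for $\Delta_\Phi$. This yields
\[
T_F\approx8.0,\qquad T_\Phi\approx15.6,\qquad \bar T\approx36.1.
\]
The period $T=20$ chosen in~\cite{PM24} exceeds $T_\Phi$. Hence, the use of \eqref{eq.lin} in that example is justified for all admissible slopes, whereas it would not be for $T=15$.

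For $T=20$, Theorem~\ref{thm.rate} gives $\rho_*\approx0.171$, to be compared with the bound $\e^{-a_3T}\approx0.00056$. With $g_1=0.0374$ and $g_2=0.056$, the optimal slope is $\xi\approx-8.2$, close to the value $-8.26$ reported in~\cite{MPZ25}. These rounded values are not used in the proofs.

\section{CONCLUSIONS}

For the IGO of any order, the linear inequality \eqref{eq.lin} describes all admissible slopes that render a 1-cycle locally stable exactly when $T\ge T_\Phi$. For the third-order IGO, the best local convergence rate and the unique slopes achieving it are found for every period. Two problems are left open for $m>3$: the full stability domain for $T<T_\Phi$, and the optimal convergence rate.

\section*{APPENDIX: Proofs}

Put $\alpha=-\xi\ge0$ and $\beta=\lambda\eta/T\ge0$, and define
\[
\gamma(s)=\frac{s}{1-\e^{-s}},\qquad \Gamma=\gamma(-TA)=-TA(I-E)^{-1}.
\]
Then $\Gamma J=-TD/\lambda$ and $\xi J+\eta D=-(\alpha I+\beta\Gamma)J$. As in~\cite{PM24}, the rank-one structure of \eqref{eq.jac} gives
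\[
\begin{gathered}
\det(I-\zeta Q'(X))=\det(I-\zeta E)\,(1+f(\zeta)),\\
f(\zeta)\triangleq\zeta\,C(I-\zeta E)^{-1}(\alpha I+\beta\Gamma)J.
\end{gathered}
\]
The multipliers with $|z|\ge1$ are thus the reciprocals of the solutions of $f(\zeta)=-1$ in the closed unit disk $\overline{\mathbb D}$. Inequality \eqref{eq.lin} means that $f(-1)>-1$. Since $f(0)=0$, it is necessary for stability by the intermediate value theorem.

For $\alpha=\beta=0$, the Jacobian is stable and \eqref{eq.lin} holds. Until the proof of Theorem~\ref{thm.rate}, assume that $\alpha+\beta>0$. Then $f$ is not constant. Otherwise, $CE^n(\alpha I+\beta\Gamma)J=0$ for all $n\ge0$. Since $TA=\log E$, the matrix $(\alpha I+\beta\Gamma)^{-1}$ is a polynomial in $E$, and one would get $h(T)=CJ=0$.

Introduce
\begin{equation}\label{eq.phi}
\varphi(s)=\big(\alpha+\beta\gamma(s)\big)\frac{\e^{-s}}{(1+\e^{-s})^2},\qquad M=\varphi(-TA).
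\end{equation}
Let $M_F=E(I+E)^{-2}$ and $M_\Phi=\Gamma M_F$, so that $M=\alpha M_F+\beta M_\Phi$. Then
\begin{equation}\label{eq.fprime}
f'(-1)=CMB=\alpha\Delta_F(T)+\beta T\Delta_\Phi(T),
\end{equation}
and \eqref{eq.cone} means that $f'(-1)\ge0$.

For positive, possibly repeated, nodes $s_i$, consider the signed divided differences
\[
v(s_1,\dots,s_k)\triangleq(-1)^{k-1}\varphi[s_1,\dots,s_k],
\]
abbreviated to $v_k$ when the nodes are clear. They are smooth symmetric functions of the nodes. By the Opitz formula~\cite{dB05}, $M$ is lower triangular, with
\begin{equation}\label{eq.opitz}
M_{kl}=T^{k-l}g_l\cdots g_{k-1}\,v(a_lT,\dots,a_kT),\quad k\ge l.
\end{equation}

The key lemma says that $v_1,v_2,\dots$ is a Sturm sequence. Its proof makes a Rolle-type bound on the sign changes of a spline tight. This technique is borrowed from cardinal spline theory, cf.~de Boor and Schoenberg~\cite{dBS76}.

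\begin{lemma}\label{lem.sturm}
If $v(s_1,\dots,s_k)=0$, then $k\ge2$ and
\[
v(s_1,\dots,s_{k-1})\,v(s_1,\dots,s_k,s)<0\quad\forall s>0.
\]
\end{lemma}
\proof
Clearly, $v_1=\varphi(s_1)>0$. Steps 1--4 show that two consecutive terms cannot both vanish, whatever the nodes. Suppose that $v_{k-1}=v_k=0$ with $k$ minimal. Then $k\ge3$ and $v_{k-2}\ne0$.

\emph{Step 1: auxiliary splines.} For $j\in\mathbb Z$, let
\[
u_j=(-1)^{j-1}j,\qquad w_j=\tfrac14\big(1-(-1)^j(2j+1)\big).
\]
Then $w_{2n-1}=n$, $w_{2n}=-n$, and $w_j=u_1+\dots+u_j$ for $j\ge1$. Therefore,
\begin{equation}\label{eq.series}
\varphi(s)=\sum_{j\ge1}(\alpha u_j+\beta w_js)\e^{-js}.
\end{equation}
Let $h_i$ be the impulse response of $\prod_{l\le i}(s+s_l)^{-1}$, extended by zero to $t<0$. For $t>0$, $h_i(t)$ is $(-1)^{i-1}$ times the divided difference of $s\mapsto\e^{-st}$ at $s_1,\dots,s_i$. For $i=1,\dots,k$, define
\[
\Psi_i(t)=\sum_{j\in\mathbb Z}\big(\alpha u_jh_i(t+j)-\beta w_jh_i'(t+j)\big),
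\]
with derivatives in the sense of distributions. The series converges because $h_i$ is causal and decays exponentially. Here $\Psi_1$ is a signed measure, $\Psi_2$ is piecewise continuous, and $\Psi_i$ is continuous for $i\ge3$. Moreover,
\begin{equation}\label{eq.chain}
\Psi_i'+s_i\Psi_i=\Psi_{i-1},\qquad i\ge2.
\end{equation}
Since $u_0=w_0=0$, only the terms with $j\ge1$ contribute on $(-1,1)$. Hence, $\Psi_i$ is analytic there, and $\Psi_i(0)=v_i$ by \eqref{eq.series}. In view of \eqref{eq.chain},
\begin{equation}\label{eq.double}
\Psi_k(0)=\Psi_k'(0)=0,\qquad\Psi_k''(0)=v_{k-2}\ne0.
\end{equation}

\emph{Step 2: integer shifts.} Changing the summation index gives, for $n\in\mathbb Z$,
\begin{equation}\label{eq.shift}
\Psi_i(t+n)=R_i(t)+(-1)^n\big(nZ_i(t)+Y_i(t)\big),
\end{equation}
where $Y_i=\Psi_i-R_i$ and
\[
\begin{aligned}
R_i(t)&=-\tfrac\beta4\sum\nolimits_jh_i'(t+j),\\
Z_i(t)&=\sum\nolimits_j(-1)^j\big(\alpha h_i(t+j)-\tfrac\beta2h_i'(t+j)\big).
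\end{aligned}
\]
On $(0,1)$, the $Z_i$ are analytic, $Z_i'+s_iZ_i=Z_{i-1}$, and
\[
Z_1(t)=(\alpha+\beta s_1/2)\e^{-s_1t}/(1+\e^{-s_1})>0.
\]
Thus, each $Z_i$ has only isolated zeros in $(0,1)$. Fix $\tau\in(0,1)$ at which none of $Z_1,\dots,Z_k$ vanishes. By \eqref{eq.shift}, for every large integer $N$, each $\Psi_i$ takes values of opposite signs at the endpoints of $\mathcal I=[\tau-N,\tau+N]$.

\emph{Step 3: an upper bound.} Let $S(\Psi)$ be the number of sign changes of $\Psi$ on $\mathcal I$, where zeros are ignored and atoms are taken with their signs. We claim that
\begin{equation}\label{eq.upper}
S(\Psi_i)\le2N-1,\qquad i=1,\dots,k.
\end{equation}
By Step~2, $S(\Psi_i)$ is odd if finite, so it suffices to bound it by $2N$.

Between consecutive \emph{nonzero} integers, $\Psi_1$ is a multiple of $\e^{-s_1t}$ and does not change sign. At $t=-j$, it has an atom of mass $-\beta w_j$. If $\beta=0$, sign changes occur only at the $2N-1$ nonzero integers in $\mathcal I$.

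If $\beta>0$, the atoms at $1-N,\dots,-1$ alternate in sign, and so do those at $2,\dots,N$. Each group accounts for exactly $N-2$ sign changes. The atoms at $-1$ and $2$ are both negative. They are separated only by the pieces $(-1,1)$ and $(1,2)$, as $w_{-1}=0$, so at most two changes occur between them. Each of the two end pieces adds at most one. The total is at most $2N$, which proves \eqref{eq.upper} for $i=1$.

By \eqref{eq.chain}, $\e^{s_it}\Psi_i$ is a primitive of $\e^{s_it}\Psi_{i-1}$. Its increments between continuity points with alternating signs also alternate. Hence, $S(\Psi_i)\le S(\Psi_{i-1})+1$, and \eqref{eq.upper} follows by induction. The function $\Psi_k+\varepsilon\e^{-s_kt}$ also solves \eqref{eq.chain} with $i=k$, and for small $|\varepsilon|$ it has the same signs at the endpoints. Therefore,
\begin{equation}\label{eq.upper2}
S(\Psi_k+\varepsilon\e^{-s_kt})\le2N-1.
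\end{equation}

\emph{Step 4: a lower bound.} Since $k\ge3$, $R_k$ is the derivative of a $1$-periodic $C^1$ function. It thus has two zeros $\tau_1<\tau_2$ in $[0,1)$, and
\[
\Psi_k(\tau_l+n)=(-1)^n\big(nZ_k(\tau_l)+Y_k(\tau_l)\big),\quad l=1,2.
\]

Suppose that one of these sequences is not identically zero. An affine function of $n$ changes sign at most once, and $\mathcal I$ contains at least $2N$ consecutive points $\tau_l+n$. Hence, $\Psi_k$ has strictly alternating signs at some $2N-1$ points of $\mathcal I$. These signs persist after adding $\varepsilon\e^{-s_kt}$ with small $|\varepsilon|$. If $\varepsilon v_{k-2}<0$, then, by \eqref{eq.double}, two further sign changes appear near $t=0$. This gives at least $2N$ changes and contradicts \eqref{eq.upper2}.

Suppose now that both sequences vanish. Choose $\sigma_1\in(\tau_1,\tau_2)$ and $\sigma_2\in(\tau_2,1)$ with $Z_k(\sigma_l)\ne0$. By \eqref{eq.shift}, for each $l$, $\Psi_k(\sigma_l+n)=0$ for at most two values of $n$. The zeros $\tau_1+n,\tau_2+n$ therefore bound at least $4N-5$ disjoint open intervals in $\mathcal I$ on which $\Psi_k\not\equiv0$. By \eqref{eq.chain}, $\Psi_{k-1}$ changes sign in each of them. For large $N$, this contradicts \eqref{eq.upper}.

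\emph{Step 5: the sign.} Let now $v_k=0$ for some $k\ge2$. By Steps 1--4, $v_{k-1}\ne0$, and $v(s_1,\dots,s_k,s)$ has no zeros for $s>0$. It remains to find its sign as $s\to\infty$. The recursion for divided differences reads
\[
(s-s_i)\,v(s_1,\dots,s_i,s)=v_i-v(s_1,\dots,s_{i-1},s).
\]
Since $\varphi(s)\to0$, induction gives $s\,v(s_1,\dots,s_i,s)\to v_i$. For $i=k$, the recursion then yields $s^2v(s_1,\dots,s_k,s)\to-v_{k-1}$.
\QED

A tuple $(\alpha,\beta,s_1,\dots,s_m)$ will be called \emph{regular} if $v_k\ge0$ for $k=1,\dots,m$. By \eqref{eq.opitz}, for $s_i=a_iT$ this means that $MB\ge0$, and $v_m$ has the sign of $CMB$.

\begin{lemma}\label{lem.cont}
The following statements hold.
\begin{enumerate}
\item For fixed $\alpha,\beta$, all $v_1,\dots,v_m$ are positive if $\min_is_i$ is large enough.
\item If $v_m\ge0$ along a continuous path of tuples and one of these tuples is regular, then all of them are.
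\item If a tuple is regular and $v_m=0$, then $\partial v_m/\partial s_i>0$ for all $i$.
\end{enumerate}
\end{lemma}
\proof
Termwise differentiation of \eqref{eq.series} shows that $(-1)^n\varphi^{(n)}(s)>0$ for $n<m$ and large $s$. The mean value theorem for divided differences now gives 1).

For a regular tuple, $v_k>0$ for all $k<m$, since $v_k=0$ would imply $v_{k-1}v_{k+1}<0$ by Lemma~\ref{lem.sturm}. The regular tuples thus form an open subset of the path in 2). This subset is also closed, which proves 2).

Finally, $\partial v_m/\partial s_i=-v(s_1,\dots,s_m,s_i)$. If $v_m=0$, this has the sign of $v_{m-1}>0$ by Lemma~\ref{lem.sturm}.
\QED

\begin{corollary}\label{cor.thr}
One has $M_FB\ge0$ if and only if $T\ge T_F$, and $M_\Phi B\ge0$ if and only if $T\ge T_\Phi$. If $T\ge T_F$, then $M_F\ge0$, and $CMB\ge0$ implies $MB\ge0$.
\end{corollary}
\proof
Let $s_i=a_iT$, let $(\alpha,\beta)$ be $(1,0)$ or $(0,1)$, and let $T_0$ be $T_F$ or $T_\Phi$, respectively. For $T\ge T_0$, one has $v_m\ge0$, so the tuple is regular by statements 1) and 2) of Lemma~\ref{lem.cont}.

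Conversely, let the tuple be regular at $T=T_1$. By 3), $v_m>0$ immediately to the right of $T_1$. If $v_m$ had a first zero $T_2>T_1$, the tuple would be regular there by 2). Then $dv_m/dT>0$ at $T_2$ by 3), which is impossible. Hence, $T_1\ge T_0$.

Let $T\ge T_F$. Since $v_m$ is symmetric, $T_F$ does not depend on the order of the rates. Placing $a_l,\dots,a_k$ first shows that $v(a_lT,\dots,a_kT)\ge0$ for $(\alpha,\beta)=(1,0)$. By \eqref{eq.opitz}, $M_F\ge0$. Finally, $v_m$ is linear in $(\alpha,\beta)$. If $CMB\ge0$, then $v_m\ge0$ on the segment from $(1,0)$ to $(\alpha,\beta)$, and 2) gives $MB\ge0$.
\QED

The next lemma shows that $f$ is then typically real in the sense of Rogosinski~\cite{R32}.

\begin{lemma}\label{lem.suff}
If $M_F\ge0$ and $MB\ge0$, then all solutions of $f(\zeta)=-1$ in $\overline{\mathbb D}$ belong to $[-1,0)$. A solution exists if and only if $f(-1)\le-1$.
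\end{lemma}
\proof
Let $0<\theta<\pi$ and $\kappa=2+2\cos\theta\in(0,4)$. Then
\[
I-2\cos\theta\,E+E^2=(I+E)^2(I-\kappa M_F),
\]
and the eigenvalues of $M_F$ lie in $(0,1/4)$. Hence,
\[
\begin{aligned}
\frac{\operatorname{Im}f(\e^{\mathrm i\theta})}{\sin\theta}
&=C(I-2\cos\theta\,E+E^2)^{-1}(\alpha I+\beta\Gamma)J\\
&=\sum_{n\ge0}\kappa^n\,CM_F^nMB.
\end{aligned}
\]
The coefficients of this series are non-negative. They are not all zero, as $f$ is not constant. Thus, $\operatorname{Im}f>0$ on the open upper semicircle and, by the maximum principle, in the open upper half-disk. It follows that $f$ is real in $\overline{\mathbb D}$ only on $[-1,1]$. By the Cauchy--Riemann equations, $f'\ge0$ on this interval. Since $f(0)=0$, the claim follows.
\QED

\begin{lemma}\label{lem.nec}
If \eqref{eq.lin} is exact on the ray of $(\xi,\eta)$, then $f'(-1)\ge0$. If, in addition, $\eta=0$ and $m\ge2$, then $f'\ge0$ on $[-1,0]$.
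\end{lemma}
\proof
Scaling the slopes by $k>0$ replaces $f$ with $kf$. Let $c<0$ be a value of $f$ in $\overline{\mathbb D}$; such values exist by the open mapping theorem. For $k=-1/c$, the Jacobian is not Schur stable. Exactness gives $kf(-1)\le-1$, that is, $f(-1)\le c$. Thus, $f(-1)$ is negative and is the least real value of $f$ in $\overline{\mathbb D}$. In particular, $f'(-1)\ge0$.

Let $\eta=0$ and $m\ge2$, so that $f(\zeta)=\alpha\sum_{j\ge1}h(jT)\zeta^j$. Two classical facts are used. A convolution $h$ of one-sided exponentials, extended by zero to $t<0$, has a totally non-negative kernel $h(t-s)$~\cite{S51}. Further~\cite{AESW51}, if $c_0=1$, $c_j=0$ for $j<0$, and the matrix $(c_{i-j})$ is totally non-negative, then
\[
\sum_jc_j\zeta^j=\e^{\delta\zeta}\prod_j\frac{1+b_j\zeta}{1-d_j\zeta},
\]
with $\delta,b_j,d_j\ge0$ and $\sum_j(b_j+d_j)<\infty$.

Apply this to $c_j=h((j+1)T)/h(T)$. Here $d_j<1$, as $f$ has no poles in $\overline{\mathbb D}$, and some factor is non-constant, as $c_1>0$. On the unit circle, each non-constant factor has its least modulus only at $-1$. Hence, $|f(\e^{\mathrm i\theta})|>|f(-1)|$ for $|\theta|<\pi$. Since $f(-1)$ is the least real value, $f(\e^{\mathrm i\theta})\notin(-\infty,0]$ for such $\theta$.

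Consequently, for $c\in(f(-1),0]$, the argument of $f-c$ increases by at most $2\pi$ along the circle. So $f$ takes each such value at most once in the open disk. Taking $c=0$ and using $f'(0)>0$, one obtains $f<0$ on $(-1,0)$. Also, $f>f(-1)$ there by the open mapping theorem. Thus, $f$ is injective on $(-1,0]$, and therefore increasing.
\QED

\subsection*{The proof of Theorem~\ref{thm.main}}

Since $M_\Phi B=-(T/\lambda)(I+E)^{-2}D$, statements 2) and 3) are equivalent by Corollary~\ref{cor.thr}.

The matrix $\Gamma^{-1}=T^{-1}\int_0^T\e^{At}dt$ has a positive last row. For $T\ge T_\Phi$, the vector $M_\Phi B$ is non-negative and nonzero, whence
\begin{equation}\label{eq.order}
\Delta_F(T)=C\Gamma^{-1}M_\Phi B>0.
\end{equation}
In particular, $T_F\le T_\Phi$.

Let $T\ge T_F$. If $f'(-1)=CMB\ge0$, then Corollary~\ref{cor.thr} and Lemma~\ref{lem.suff} show that \eqref{eq.lin} is exact on the ray, and that the multipliers with $|z|\ge1$ are real and negative. If $f'(-1)<0$, then \eqref{eq.lin} is not exact on the ray by Lemma~\ref{lem.nec}. This proves the assertion about \eqref{eq.cone}.

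For $T\ge T_\Phi$, both terms in \eqref{eq.fprime} are non-negative, so 2) implies 1) and the claim about the multipliers. For $T_F\le T<T_\Phi$, one has $\Delta_F(T)\ge0$. Also, $\Delta_\Phi(T)<0$, since otherwise Corollary~\ref{cor.thr} would give $M_\Phi B\ge0$ and $T\ge T_\Phi$. Hence, \eqref{eq.lin} is exact on the ray $\eta=0$ but not on the ray $\xi=0$.

Finally, let $T<T_F$, so that $m\ge2$, and take $(\alpha,\beta)=(1,0)$. The tuple with $s_i=a_iT+\sigma$ is regular for large $\sigma$ but not for $\sigma=0$. By Lemma~\ref{lem.cont}, $v_m<0$ for some $\sigma\ge0$. With $r=\e^{-\sigma}\in(0,1]$, the Opitz formula gives
\[
rf'(-r)=rC(I+rE)^{-2}EB=C\varphi(\sigma I-TA)B<0.
\]
By Lemma~\ref{lem.nec}, \eqref{eq.lin} is not exact on the ray $\eta=0$. Thus, 1) fails for every $T<T_\Phi$.\QED

\subsection*{The proof of Proposition~\ref{prop.bound}}

For $(\alpha,\beta)=(0,1)$, one has $v(a_1T,a_2T)\to-\varphi'(0)=-1/8$ as $T\to0$. Hence, $T_\Phi>0$ by Corollary~\ref{cor.thr}, and \eqref{eq.order} gives $T_F<T_\Phi$.

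Denote $d(t)=-h'(t)$. By \eqref{eq.series},
\begin{equation}\label{eq.pairs}
\begin{aligned}
\Delta_\Phi(T)&=\sum_{j\ge1}w_jd(jT)\\
&=\sum_{n\ge1}n\big(d((2n-1)T)-d(2nT)\big).
\end{aligned}
\end{equation}
The function $C\e^{At}B$ and its derivatives are exponential polynomials of order $m$ with real exponents. Each has at most $m-1$ real zeros, counted with multiplicity. The function itself has a zero of order $m-1$ at the origin and vanishes at $+\infty$. By Rolle's theorem, $h'$ has exactly one positive zero $t_0$, and $h''$ has exactly one zero $t_1>t_0$. Thus, $d$ is negative on $(0,t_0)$, increases on $[t_0,t_1]$, and strictly decreases to zero on $[t_1,\infty)$.

Let $q_a(t)=\int_0^t\e^{-a(t-s)}h'(s)\,ds$. Taking Laplace transforms, one obtains the standard identities
\[
\sum_iq_{a_i}=(th)',\qquad\sum_iq_{a_i}/a_i=(\bar T-t)h.
\]
Fix $t>0$. Since $(s-t_0)h'(s)\le0$, the function $\e^{a(t-t_0)}q_a(t)$ is non-increasing in $a$. So there is $a_*>0$ with $(a_i-a_*)q_{a_i}(t)\le0$ for all $i$. Dividing by $a_i$ and summing gives $(th)'\le a_*(\bar T-t)h$. For $T\ge\bar T$, therefore,
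\[
Td(T)\ge h(T)>\int_T^{2T}d(t)\,dt.
\]
Hence, $T>t_0$, and $d(t)<d(T)$ for some $t\in(T,2T]$. Such a $t$ exceeds $t_1$. It follows that $d(2T)<d(T)$ and that $d$ strictly decreases on $[2T,\infty)$. All terms of the last sum in \eqref{eq.pairs} are then positive, so $T_\Phi<\bar T$.

For equal rates, rescale time so that $a_i=1$. Then $\bar T=m$ and $h(t)$ is proportional to $t^{m-1}\e^{-t}$. Let $T=cm$ with fixed $c\in(\ln2,1)$. As $m\to\infty$, $d(T)/h(T)\to1-1/c<0$, whereas
\[
|d(jT)|\le h(jT)\le(2\e^{-c})^{m(j-1)}h(T),\qquad j\ge2.
\]
Since $|w_j|\le j$ and $2\e^{-c}<1$, \eqref{eq.pairs} is negative for large $m$. Thus, $T_\Phi>c\bar T$ for large $m$, and $c$ can be taken arbitrarily close to $1$.\QED

\subsection*{The proof of Theorem~\ref{thm.rate}}

Let $H(z)=C(zI-E)^{-1}J$ and $G(z)=C(zI-E)^{-1}\Gamma J$. The characteristic polynomial of the Jacobian is
\[
\chi=P\,(1+\alpha H+\beta G).
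\]
One has $H(0)=-CB=0$ and $H'(0)=-CE^{-1}B$. By the Opitz formula, $CE^{-1}B$ and $C\Gamma B$ are positive multiples of second divided differences of the strictly convex functions $\e^s$ and $\gamma(s)=\frac s2+\frac s2\coth\frac s2$. Hence, $b>0$,
\[
H(z)=h(T)\frac{z(z+b)}{P(z)},\qquad G(0)=-C\Gamma B<0.
\]
The formula $\Gamma=\int_0^\infty(sI+E)^{-1}(1+s)^{-1}ds$ and the resolvent identity yield
\[
G(z)=\int_0^\infty\frac{H(z)-H(-s)}{(z+s)(1+s)}\,ds.
\]
In particular,
\[
G(-b)=\int_0^\infty\frac{h(T)\,s\,ds}{(1+s)\prod_i(s+p_i)}>0.
\]
Since $P<0$ on $(-\infty,0]$, every admissible pair satisfies
\begin{equation}\label{eq.two}
\chi(0)\ge P(0),\qquad\chi(-b)\le P(-b),
\end{equation}
with equalities if $\beta=0$ and strict inequalities otherwise.

Let $\chi_*$ correspond to $(\alpha,\beta)=(\alpha_*,0)$. If $p_2<p_1$, the maximum in \eqref{eq.max} is interior, so $\rho_*>p_2$ is a multiple root of $\chi_*$. Since $\chi_*(0)<0\le\chi_*(p_3)$, the remaining root $z_*$ lies in $(0,p_3]$. If $p_1=p_2$, then $\chi_*=P$, $\rho_*=p_1$, and $z_*=p_3$. In both cases,
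\[
\chi_*(z)=(z-\rho_*)^2(z-z_*),\qquad0<z_*\le p_3\le\rho_*,
\]
and the spectral radius equals $\rho_*$. Moreover,
\[
-P(0)=\rho_*^2z_*,\qquad-P(-b)=(b+\rho_*)^2(b+z_*).
\]
The first identity gives $\rho_*^2=p_1p_2p_3/z_*\ge p_1p_2$.

Suppose now that, for some admissible pair, all roots of $\chi$ lie in the disk $|z|\le\rho_*$. It remains to show that $(\alpha,\beta)=(\alpha_*,0)$. Since $\chi(-b)<0$, there is a real root $z_0>-b$. Write
\[
\chi(z)=(z-z_0)q(z),\qquad q(z)=z^2-q_1z+q_0.
\]
Then $q(-b)\le(b+\rho_*)^2$, and the second inequality in \eqref{eq.two} gives $z_0\ge z_*$. The first one gives $q_0\le\rho_*^2z_*/z_0$. Also, $q(\rho_*)\ge0$, that is, $q_1\le\rho_*+q_0/\rho_*$. Therefore,
\[
\begin{aligned}
-\chi(-b)&\le(b+\rho_*)(b+q_0/\rho_*)(b+z_0)\\
&\le(b+\rho_*)(b+\rho_*z_*/z_0)(b+z_0)\\
&\le(b+\rho_*)^2(b+z_*)=-P(-b),
\end{aligned}
\]
where the last inequality follows from $z_*\le z_0\le\rho_*$. By \eqref{eq.two}, equality holds throughout, so $\beta=0$. Equality in the first line means that $q(\rho_*)=0$. Hence, $\chi(\rho_*)=0$, which forces $\alpha=\alpha_*$.\QED

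\end{document}
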